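# Lipschitz guarantees for Flow Matching without smoothness

Claude

*Autonomous unpublished manuscript*

Error bounds for Flow Matching contain the factor $\exp(\int_0^1\Gamma_t\,dt)$, where $\Gamma_t$ is a Lipschitz constant of the vector field. We study this factor for all bounded measurable perturbations of the Gaussian distribution. We first prove that no Flow Matching construction can control it on this class. At accuracy $\varepsilon$ it is at least of order $\varepsilon^{-c}$, whatever the latent distribution, the conditional paths and the schedule. We then show that the stability it is meant to certify can still be achieved. After one random coupling layer, drawn independently of the target, the flow maps of Flow Matching have Lipschitz constants polynomial in the dimension and in $\log(1/\varepsilon)$, on a ball that carries almost all of the mass. As a consequence, ReLU networks of polynomial size with Lipschitz controlled flows attain the Wasserstein rate $n^{-(1+\alpha)/(2\alpha+d)}$, up to logarithms, for every smoothness $\alpha\in[0,1]$. The target density may be discontinuous.

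## 1 Introduction

A flow-based generative model produces samples by solving an ODE $\dot x=v_t(x)$ from a random initial point. In Flow Matching [16], one fixes for every possible data point $y$ a conditional path from noise to $y$, and fits $v$ to the conditional velocities by least squares. The paths are chosen without knowledge of the target, so training requires no simulation.

To turn the least-squares error into a Wasserstein error, one usually applies Grönwall's lemma and pays the factor $\exp(\int_0^1\Gamma_t\,dt)$. Kunkel [14] expressed $\Gamma_t$ through the covariance of the reweighted target. She bounded its integral for densities

$$p^*(x)\propto\exp\big(-|x|^2/2-a(x)\big),\qquad \|a\|_{C^2}<\infty,$$

and derived the rate $n^{-(1+\alpha)/(d+4\alpha+5+\eta)}$. Her paper asks which larger classes admit such a guarantee, what can be gained from the variance function, and whether Lipschitz controlled networks can succeed when the true field is not controlled.

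We take up these questions when $a$ is only bounded and measurable. This is the natural range of the Holley–Stroock principle used in [14]. The answer for the vector field differs from the answer for its flow.

1. **The vector field cannot be controlled.** For every Flow Matching construction of accuracy $\varepsilon$, a Lipschitz bound valid over the class satisfies $\int\Gamma_t\,dt\gtrsim\log(1/\varepsilon)$ (Theorem 3.1). The usual Gaussian path attains this order. General flows need only $\log\log(1/\varepsilon)$ (Proposition 3.2), so the obstruction is specific to Flow Matching.
2. **The flow can be controlled.** We give a random Gaussian construction, independent of the target, whose flow maps have polylogarithmic Lipschitz constants (Theorem 4.1).
3. **Control of the flow suffices for estimation.** It yields the optimal exponent with networks of polynomial size (Theorem 5.1).

**Further related work.** Lipschitz bounds along Gaussian paths go back to Kim and Milman [13]. They are known for bounded semiconvex perturbations [18], Lipschitz perturbations [3, 10] and Hölder perturbations [21]. Each of these arguments integrates a bound on the Jacobian of the field that is uniform in space. For rough densities, Burago and Kleiner [4] and McMullen [17] showed that bi-Lipschitz transport can be impossible. A quantitative version is in [9], and Hölder transport maps are constructed in [17, 20].

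Kunkel and Trabs [15] obtain the optimal rate for compactly supported Besov densities with exponentially large networks. Gao and Jiao [11] obtain it with networks of polynomial size for positive densities on a cube with Hölder smoothness at least one. Their Table 1 compares other recent results.

Our construction borrows three ideas. Additive coupling layers are due to Dinh, Krueger and Bengio [8]. Averaging along an irregular curve is known to regularize rough functions [6, 7]. Strong anisotropy is known to make transport nearly triangular [5].

**Outline.** Section 2 defines general Flow Matching constructions. Section 3 treats the Lipschitz constant of the vector field and Section 4 that of the flow. Section 5 gives the rate, and Section 6 discusses limitations. Proofs are collected in Section 7 and the appendix.

### 1.1 Some notations

We write $\gamma$ for the standard Gaussian law on $\mathbb R^d$ and for its density, and $B_R$ for the closed centered ball of radius $R$. The Euclidean and spectral norms are $|\cdot|$ and $\|\cdot\|$. The symbols $\mathsf W_1$, $\mathrm{TV}$, $\mathsf H$ and $\mathsf I$ denote the Wasserstein distance, total variation, entropy and mutual information. The flow of a field $v$ from time $t$ to time $t'$ is $\psi_{t\to t'}$, and that of $\tilde v$ is $\tilde\psi_{t\to t'}$. For $L>0$, our class of targets is

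$$\mathcal P_L=\Big\{f\gamma:\ f\text{ measurable},\ e^{-L}\le f\le e^{L},\ \textstyle\int f\,d\gamma=1\Big\}.$$

Constants $c,C>0$ may change from line to line. Their dependencies are stated in each proof.

## 2 Flow Matching constructions and Wasserstein evaluation

**Definition 2.1.** A *Flow Matching construction* in $\mathbb R^{d'}$ with accuracy $\varepsilon\in(0,1)$ consists of jointly measurable densities $p_t(x|y)$ and fields $v_t(x|y)$, for $x\in\mathbb R^{d'}$ and $y\in\mathbb R^d$, and a decoder $G:\mathbb R^{d'}\to\mathbb R^d$. With $Y\sim\gamma$, we require:

1. The density $p_0(\cdot|y)$ does not depend on $y$. There is a random absolutely continuous path with $X_t\,|\,Y\sim p_t(\cdot|Y)$ and $\dot X_t=v_t(X_t|Y)$.
2. For all $t,x$, we have $0<\int p_t(x|y)\,\gamma(dy)<\infty$ and $\int|v_t(x|y)|\,p_t(x|y)\,\gamma(dy)<\infty$.
3. We have $\mathbb E|G(X_1)-Y|\le\varepsilon$, $\operatorname{Lip}(G)\le1/\varepsilon$ and $\mathbb E\big[|X_0|+\int_0^1|\dot X_t|\,dt\big]\le1/\varepsilon$.

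The definition allows non-Gaussian kernels, mixture paths, matrix-valued or nonmonotone schedules, and additional latent coordinates.

Let $\pi_{t,x}(dy)\propto p_t(x|y)\gamma(dy)$ be the posterior law of $Y$. For the target $f\gamma$, the Flow Matching loss is minimized by

$$v^f_t(x)=\frac{\int v_t(x|y)f(y)\,\pi_{t,x}(dy)}{\int f(y)\,\pi_{t,x}(dy)}.\tag{2.1}$$

The error decomposition in [14, 15] assumes that all candidate fields are $\Gamma_t$-Lipschitz at time $t$. It multiplies their $L^2$ error by $\exp(\int\Gamma_t\,dt)$. This factor serves only to bound the Lipschitz constants of the flow maps, as the following form of the Alekseev–Gröbner formula shows (compare [2]).

**Lemma 2.2.** Let $\tilde v$ be continuous, locally Lipschitz in space and of linear growth. Suppose that every $\tilde\psi_{t\to1}$ is $K$-Lipschitz on $B_R$. Then every $C^1$ curve $(x_t)$ in the interior of $B_R$ satisfies

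$$|\tilde\psi_{0\to1}(x_0)-x_1|\le K\int_0^1|\tilde v_t(x_t)-\dot x_t|\,dt .$$

## 3 Lipschitz constant of the vector field

**Theorem 3.1.** Let $d,d'\ge1$ and $L>0$. There are $c,C>0$, depending only on $d,d',L$, with the following property. Take any Flow Matching construction in $\mathbb R^{d'}$ with accuracy $\varepsilon$. If $\Gamma:[0,1]\to[0,\infty]$ is measurable and $\operatorname{Lip}(v^f_t)\le\Gamma_t$ for all $t$ and all $f\gamma\in\mathcal P_L$, then

$$\int_0^1\Gamma_t\,dt\ \ge\ c\log(1/\varepsilon)-C .$$

Thus any candidate class that contains the true fields of $\mathcal P_L$ has a polynomially large Grönwall factor. The order is sharp. For the Gaussian path $e^{-s}Y+\sqrt{1-e^{-2s}}\,Z$, the field has Lipschitz constant at most $C/(e^{2s}-1)$ in the time variable $s$; see [18, Lemma 3.5] or (7.6) below. This integrates to $O(\log(1/\varepsilon))$.

The proof is an information bound. Since (2.1) is a ratio of two linear functions of $f$, a Lipschitz bound for all $f$ forces the posterior to vary slowly wherever the conditional velocities disagree. A time interval with $\int\Gamma_t\,dt\le1$ then reveals, on average, a bounded amount of information about $Y$. The construction must reveal about $d\log(1/\varepsilon)$ in total.

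Without the structure (2.1), exponentially smaller bounds are possible.

**Proposition 3.2.** Let $d\ge2$ and $\varepsilon\in(0,1/2)$. There is a function $\Gamma$ with

$$\int_0^1\Gamma_t\,dt\le C(L)\log\big(d+\log(1/\varepsilon)\big)$$

such that every $\mathbb P^*\in\mathcal P_L$ admits a field $\tilde v$ on $\mathbb R^d$ with $\operatorname{Lip}(\tilde v_t)\le\Gamma_t$ and $\mathsf W_1\big((\tilde\psi_{0\to1})_\#\gamma,\mathbb P^*\big)\le\varepsilon$.

## 4 Lipschitz constant of the flow

We now control the flow within Flow Matching. Let $d\ge2$, fix an integer $N\ge\max(d,4)$, and write $x=(\xi,z)\in\mathbb R^{d-1}\times\mathbb R$.

**The coupling layer.** Put $N_j=N+j$, $\lambda_j=e^{-j}N_j^{-9}$ and $\chi(u)=\max(0,\min(u,1-u))$. Let $\theta_{j,k}$ be independent and uniform on $[-1,1]^{d-1}$. Define

$$w(z)=\sum_{j\ge0}\sum_{k\in\mathbb Z}N_j^{-3}\lambda_j\,\chi(z/\lambda_j-k)\,\theta_{j,k},\qquad S(\xi,z)=(\xi+w(z),z).$$

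The map $S$ preserves volume. It is close to the identity, since summation over $j$ gives

$$\operatorname{Lip}(w)\le N^{-1},\qquad\|w\|_\infty\le N^{-11}.\tag{4.1}$$

**The variance functions.** For $s>0$ put

$$\ell(s)=N+\log(1+1/s),\qquad\kappa(s)=\ell(s)^{-20},\qquad\tau(s)=\int_0^s\kappa(r)^2\,dr,$$

$$A_s=\operatorname{diag}(e^{-\tau(s)},\dots,e^{-\tau(s)},e^{-s}),\qquad\Sigma_s=(I-A_s^2)^{1/2}=\operatorname{diag}(\beta_s,\dots,\beta_s,\sigma_s).$$

Given $\sigma_{\min}\in(0,1/2)$, define $s_{\min}$ by $\sigma_{s_{\min}}=\sigma_{\min}$. Let $\omega=\log(1+1/s_{\min})$ and $s(t)=1/(e^{\omega t}-1)$. As in [14], small noise levels decay geometrically in $t$. With $Z\sim\gamma$ independent of $Y$, the construction is

$$X_t=A_{s(t)}S(Y)+\Sigma_{s(t)}Z,\qquad G=S^{-1}.\tag{4.2}$$

This is Gaussian Flow Matching applied to the transformed data $S(Y)$. Its accuracy is of order $\sqrt d\,\sigma_{\min}$.

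**Theorem 4.1.** For every $L>0$ there are $N_0$ and $C$, depending only on $L$, such that the following holds. Let $d\ge2$, $N\ge\max(d,N_0)$ and $\mathbb P^*\in\mathcal P_L$. Let $\psi$ be the flow of the marginal field of (4.2) for the target $\mathbb P^*$.

With probability at least $1-e^{-N}$ over $S$, for all $\sigma_{\min}\in(0,1/2)$ and all $t,t'\in[0,1]$ in either order, the map $\psi_{t\to t'}$ moves each point of $B_{2N}$ by at most $C$ and is Lipschitz on $B_{2N}$ with constant

$$K=N^{C}\log^{40}(1/\sigma_{\min}).$$

For $N$ of order $d+\log(1/\varepsilon)$, the ball carries all but a fraction $\varepsilon$ of the mass.

The assumptions in [14] require the posterior covariance to be close to that of the noise in every entry. The random layer enforces such an estimate in every entry but the last diagonal one, with no regularity of $f$. The remaining entry is then essentially the divergence of the field. Along a trajectory, the divergence integrates to the logarithm of a density ratio, which is bounded. Taking a supremum over space at each time loses this cancellation.

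**Example 4.2.**

(a) Take the usual path, with $w=0$ and $\tau(s)=s$, and $f(x)=1+\frac12\operatorname{sign}(x_1x_2)$. Then $\|\nabla\psi_{0\to1}(0)\|=\sigma_{\min}^{-1/\pi}$. So the conclusion of Theorem 4.1 fails for standard Flow Matching.

(b) Take (4.2) with large $N$, and $f(x)=1+\frac12\operatorname{sign}(z)$. Then $\int_0^1\|\nabla v^f_t(0)\|\,dt\ge c\log(1/\sigma_{\min})$ for every $S$. So Theorem 4.1 cannot be obtained from the Grönwall factor, even for a single target.

Some growth of $K$ is unavoidable. A bound independent of $\sigma_{\min}$ would give a locally bi-Lipschitz transport in the limit, contradicting [4, 17].

## 5 Rate of convergence

Fix $d\ge2$ and $\alpha\in[0,1]$. Let $Y_1,\dots,Y_n$ be independent samples from $\mathbb P^*\in\mathcal P_L$, independent of $S$. Assume that the density satisfies the Besov condition

$$\|p^*(\cdot+h)-p^*\|_{L^1}\le B|h|^\alpha\qquad(h\in\mathbb R^d).\tag{5.1}$$

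For $\alpha=0$ and $B=2$ this is no restriction.

Use (4.2) with $N=\lceil\log n\rceil$ and $\sigma_{\min}=n^{-1/(2\alpha+d)}$. Then $K$ is polylogarithmic in $n$. Let $\mathcal M$ be the set of ReLU networks $\tilde v$ for which every $\tilde\psi_{t\to1}$ is $2K$-Lipschitz on $B_N$. Let $\hat v\in\mathcal M$ be a measurable minimizer, up to an error $1/n$, of

$$\frac1n\sum_{i=1}^n\int_0^1\!\!\int|\tilde v_t(x)-v_t(x|Y_i)|^2\,p_t(x|Y_i)\,dx\,dt .$$

The estimator $\hat{\mathbb P}$ is the law of $\Pi S^{-1}\hat\psi_{0\to1}(Z)$, where $\Pi$ is the projection onto $B_N$.

**Theorem 5.1.** There is $C=C(d,L,B)$ such that, for all sufficiently large $n$, with probability at least $1-1/n$ over $S$,

$$\mathbb E\big[\mathsf W_1(\mathbb P^*,\hat{\mathbb P})\,\big|\,S\big]\le(\log n)^C\,n^{-\frac{1+\alpha}{2\alpha+d}} .$$

The same bound holds if $\mathcal M$ is restricted to networks with at most $C$ layers and $n^C$ nonzero weights.

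This is the minimax exponent for smoothness $\alpha$ [19]. The theorem closes the polynomial gap in [14] and removes the $C^2$ assumption. The proof uses no covering numbers, so larger networks do no harm as long as their flows are controlled.

## 6 Limitations and outlook

Theorem 3.1 concerns two-sided Lipschitz bounds that are common to the whole class, as in the decomposition of [14]. We do not know whether every construction has a single target with $\int\operatorname{Lip}(v^f_t)\,dt\gtrsim\log(1/\varepsilon)$. Couplings that depend on the target, such as optimal transport couplings, are outside Definition 2.1.

In Theorem 4.1, the exceptional set of layers depends on the target. The exponents are far from optimized, and the stated anisotropy is too strong for practical use. Densities that vanish or are unbounded relative to $\gamma$ are not covered.

Theorem 5.1 assumes exact integration over time and noise, as in [14]. It constrains the flow of the network, and we do not give an architecture that enforces this constraint.

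## 7 Proofs

### 7.1 Proofs of Section 3

We prove Theorem 3.1 here. Proposition 3.2 is proved at the end of Section 7.2.

Constants depend only on $d,d',L$, and $Y\sim\gamma$. We may assume $\int\Gamma_t\,dt<\infty$. Replace $\Gamma_t$ by $1+\Gamma_t+\varepsilon\,\mathbb E|v_t(X_t|Y)|$, which adds at most $2$ to the integral. Write $v^1$ for the field (2.1) with $f\equiv1$.

**Lemma 7.1.** There are $e^{-1}$-Lipschitz functions $\rho_t:\mathbb R^{d'}\to[0,\infty)$ such that, for all $t,x,x'$,

$$\rho_t(x)\,\mathrm{TV}(\pi_{t,x},\pi_{t,x'})\le C|x-x'|,\qquad\mathbb E\rho_t(X_t)\le C/\varepsilon,$$

and, for almost every $t$,

$$\mathbb E\big[|\dot X_t-v^1_t(X_t)|\,\big|\,X_t\big]\le C\,\Gamma_t\,\rho_t(X_t).$$

*Proof.* If $\Gamma_t=\infty$, put $\rho_t=0$. Otherwise, for measurable $h$ with $|h|\le1$, define

$$u_h(x)=\int\big(v_t(x|y)-v_t^1(x)\big)h(y)\,\pi_{t,x}(dy),\qquad g_h(x)=\int h\,d\pi_{t,x}.$$

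Choose $a_0\in(0,1/2]$ with $(1+a_0)/(1-a_0)\le e^L$. For $a=\pm a_0$, the target with $f\propto1+ah$ lies in $\mathcal P_L$. Hence $v^f_t-v^1_t=au_h/(1+ag_h)$ is $2\Gamma_t$-Lipschitz. Clearing denominators gives

$$\big|u_h(x)-u_h(x')\pm a_0\big(u_h(x)g_h(x')-u_h(x')g_h(x)\big)\big|\le8\Gamma_t|x-x'|/a_0 .$$

Using both signs and $|g_h|\le1$, we obtain

$$|u_h(x)-u_h(x')|\le C\Gamma_t|x-x'|,\qquad|u_h(x)|\,|g_h(x)-g_h(x')|\le C\Gamma_t|x-x'|.\tag{7.1}$$

Suppose two seminorms satisfy $P(h)Q(h)\le b$ on a convex set. Then $P(h)Q(k)\le16b$ for any two members $h,k$. This is clear if $Q(h)\ge Q(k)/2$ or $P(k)\ge P(h)/2$. Otherwise $(h+k)/2$ has $P\ge P(h)/4$ and $Q\ge Q(k)/4$. We may therefore take the suprema over $h$ separately in the two factors of the second bound in (7.1).

Now let

$$U(x)=\sum_{i=1}^{d'}\sup_{|h|\le1}(u_h(x))_i=\int|v_t(x|y)-v^1_t(x)|_1\,\pi_{t,x}(dy).$$

We have shown that $U$ is $C\Gamma_t$-Lipschitz and that $U(x)\,\mathrm{TV}(\pi_{t,x},\pi_{t,x'})\le C\Gamma_t|x-x'|$. Also $\mathbb EU(X_t)\le C\,\mathbb E|v_t(X_t|Y)|\le C\Gamma_t/\varepsilon$. Take $\rho_t=U/(C'\Gamma_t)$ with $C'$ large. ∎

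**Information at variable resolution.** Fix a random dyadic grid of $\mathbb R^{d'}$, independent of $(Y,X)$. This is a nested family of partitions into half-open cubes of side $r\in2^{\mathbb Z}$, each a uniformly random translate of the standard partition. All entropies and informations are conditional on the grid.

Let $R$ be a $1$-Lipschitz function with $\inf R>0$. Denote by $[x]_R$ the largest dyadic cube $Q\ni x$ with $\operatorname{diam}Q\le\inf_QR$. These cubes, the *$R$-cells*, partition the space. Since the parent of a cell violates the defining condition,

$$\operatorname{diam}Q\le R(x)<4\operatorname{diam}Q\qquad\text{for }Q=[x]_R.\tag{7.2}$$

If $R'\le R$, the $R'$-cells refine the $R$-cells.

**Lemma 7.2.** Let $(W_t)_{t\in[a,b]}$ be a random absolutely continuous path whose marginals all equal one absolutely continuous law $\mu$. Let $\nu_{t,x}$ be the law of $Y$ given $W_t=x$. Suppose that $1$-Lipschitz functions $\varrho_t\ge0$ satisfy

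$$\varrho_t(x)\,\mathrm{TV}(\nu_{t,x},\nu_{t,x'})\le C_0|x-x'|,\qquad\mathbb E\int_a^b\frac{|\dot W_t|}{\varrho_t(W_t)}\,dt\le C_0,$$

where $0/0=0$. Let $R'$ be $1$-Lipschitz with $\inf R'>0$, and assume that $R=\max(R',\sup_t\varrho_t)$ is finite. Then, for all $M\ge2$, with $C=C(C_0,d')$,

$$\mathsf I(Y;[W_b]_{R'})\le\mathsf I(Y;[W_a]_R)+CM^{3/2}+CM^{-1/2}\int\log\frac R{R'}\,d\mu .$$

*Proof. Step 1: motion at resolution $R$.* The weighted length $\Lambda=\int_a^b|\dot W_t|/R(W_t)\,dt$ has mean at most $C_0$. Cut the path into $\lceil4\Lambda\rceil$ pieces of weighted length at most $1/4$. A piece starting at $x$ stays within distance $R(x)/2$ of $x$. By (7.2), its initial cell leaves at most $C$ possibilities for its final cell. Hence

$$\mathsf H\big([W_b]_R\,\big|\,[W_a]_R\big)\le\mathsf H(\lceil4\Lambda\rceil)+C\,\mathbb E\lceil4\Lambda\rceil\le C .$$

It follows that $\mathsf I(Y;[W_b]_R)\le\mathsf I(Y;[W_a]_R)+C$.

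*Step 2: refinement from $R$ to $R'$.* Fix the grid. Let $\mathcal Q$ be the family of dyadic cubes that lie in an $R$-cell and strictly contain an $R'$-cell. Let $i_Q\le d'\log2$ be the information between $Y$ and the child of $Q$ that contains $W_b$, conditionally on $W_b\in Q$. By the chain rule, refinement adds the information $\sum_{Q\in\mathcal Q}\mu(Q)\,i_Q$.

If $x\in Q\in\mathcal Q$, then (7.2) gives $R'(x)/2<\operatorname{diam}Q\le R(x)$. Therefore

$$\sum_{Q\in\mathcal Q}\mu(Q)\le2+\int\log_2\frac R{R'}\,d\mu.\tag{7.3}$$

Call $t$ a *reset time* of $Q$ if $\varrho_t(x)>M\operatorname{diam}Q$ for some $x\in Q$. If $Q\in\mathcal Q$ has no reset time, then $\operatorname{diam}Q\le R\le M\operatorname{diam}Q$ on $Q$. Each point lies in at most $1+\log_2M$ such cubes, so together they contribute at most $C\log M$.

Now let $Q$ have a reset time, and let $t_Q$ be the supremum of its reset times. Let $c_Q$ be the probability that $W$ meets the boundary of a child of $Q$ during $(t_Q,b]$.

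At a reset time $t$, all posteriors $\nu_{t,x}$ with $x\in Q$ are within $C_0/M$ of one of them. So, given $W_t\in Q$, the law of $Y$ and the child containing $W_t$ is within $C_0/M$ of a product law. Almost surely $W_{t_Q}$ lies on no boundary, and $W$ is continuous. Letting reset times tend to $t_Q$, we find that the corresponding law at time $b$ is within

$$\delta_Q=C\big(M^{-1}+c_Q/\mu(Q)\big)$$

of the product of its marginals. Entropy is $\frac12$-Hölder on the simplex of $2^{d'}$ outcomes. By Jensen's inequality,

$$\mu(Q)\,i_Q\le C\mu(Q)\sqrt{\delta_Q}\le CM^{-1/2}\mu(Q)+CM^{1/2}c_Q.\tag{7.4}$$

*Step 3: boundary crossings.* Consider cubes of side $r$. At any meeting counted by $c_Q$, we have $\varrho_t(W_t)\le M\sqrt{d'}\,r$, and $W_t$ lies on a hyperplane of the grid of mesh $r/2$. Each such time is counted for at most $2^{d'}$ cubes. Average over the grid and apply the one-dimensional area formula to each coordinate of $W$. This gives

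$$\mathbb E\sum_{Q\text{ of side }r}c_Q\le\frac Cr\,\mathbb E\int_a^b|\dot W_t|\,\mathbf 1\{\varrho_t(W_t)\le M\sqrt{d'}\,r\}\,dt .$$

The sum over dyadic $r$ is at most $CM\,\mathbb E\int_a^b|\dot W_t|/\varrho_t(W_t)\,dt\le CM$. Together with (7.3), (7.4) and Step 1, this proves the lemma. ∎

*Proof of Theorem 3.1.* Let $\psi$ be the flow of $v^1$. It exists globally, because $|v^1_t(0)|\le\mathbb E|\dot X_t|+\Gamma_t\,\mathbb E|X_t|$ is integrable. By uniqueness for the continuity equation [1, Section 8.1], $\psi_{t\to t'}$ maps the law of $X_t$ to that of $X_{t'}$.

Let $J=\lceil\int_0^1\Gamma_t\,dt\rceil$. Choose $0=t_0<\dots<t_J=1$ so that $\Gamma$ has integral at most $1$ on each block $[t_k,t_{k+1}]$. Within a block, the flow maps are $e$-bi-Lipschitz. Starting from $R_J\equiv\varepsilon^2$, define

$$R_k'=e^{-1}R_{k+1}\circ\psi_{t_k\to t_{k+1}},\qquad R_k=\max\Big(R'_k,\ \sup_{t\in[t_k,t_{k+1}]}\rho_t\circ\psi_{t_k\to t}\Big).$$

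Lemma 7.1 gives

$$\rho_t(\psi_{0\to t}(x))\le\mathbb E\rho_t(X_t)+e^J\,\mathbb E|x-X_0|\le C/\varepsilon+e^J(|x|+1/\varepsilon).$$

Hence all $R_k$ and $R_k'$ are finite, $1$-Lipschitz and bounded away from zero. Moreover $\mathbb E\log R_0(X_0)\le J+\log(1/\varepsilon)+C$.

On block $k$, put $W_t=\psi_{t\to t_k}(X_t)$ and $\varrho_t=\rho_t\circ\psi_{t_k\to t}$. Every $W_t$ has the law of $X_{t_k}$, and Grönwall's lemma gives $|\dot W_t|\le e^2|\dot X_t-v^1_t(X_t)|$. By Lemma 7.1, the hypotheses of Lemma 7.2 hold. In addition, (7.2) shows that the image of an $R_k'$-cell under $\psi_{t_k\to t_{k+1}}$ meets at most $C$ of the $R_{k+1}$-cells. So $\mathsf I_k=\mathsf I(Y;[X_{t_k}]_{R_k})$ satisfies

$$\mathsf I_{k+1}\le\mathsf I_k+CM^{3/2}+CM^{-1/2}\big(1+\mathbb E\log R_k(X_{t_k})-\mathbb E\log R_{k+1}(X_{t_{k+1}})\big).$$

Since $X_0$ is independent of $Y$, we have $\mathsf I_0=0$. The sum telescopes to

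$$\mathsf I_J\le CM^{3/2}J+CM^{-1/2}\log(1/\varepsilon).\tag{7.5}$$

On the other hand, apply $G$ to the center of $[X_1]_{R_J}$. This gives $\hat Y$ with $\mathbb E|\hat Y-Y|\le2\varepsilon$. A random vector in $\mathbb R^d$ of mean norm at most $2\varepsilon$ has differential entropy at most $d\log\varepsilon+C$. Hence $\mathsf I_J\ge d\log(1/\varepsilon)-C$. Choosing $M$ as a large constant in (7.5) yields $J\ge c\log(1/\varepsilon)-C$. ∎

### 7.2 Proofs of Section 4

Constants depend only on $L$ unless indicated otherwise, and $N_0$ is sufficiently large.

*Preparations.* Since $\kappa$ increases and $\kappa(s/2)^2\ge\kappa(s)^2/2$, we have

$$s\kappa(s)^2/4\le\tau(s)\le s\kappa(s)^2,\qquad\kappa(s)\sigma_s/2\le\beta_s\le\sqrt{2s}\,\kappa(s).$$

Put $D_s=\operatorname{diag}(\kappa(s),\dots,\kappa(s),1)$ and $\Omega_s=D_sA_s\Sigma_s^{-1}$. The diagonal entries of $\Omega_s$ are $\kappa/\sqrt{e^{2\tau}-1}$ and $1/\sqrt{e^{2s}-1}$. Thus $\|\Omega_s\|^2\le2/s$.

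For $Y\sim f\gamma$, the variable $S(Y)$ has density $g\gamma$, where

$$g=(f\circ S^{-1})\,e^V,\qquad V(\xi,z)=\xi\cdot w(z)-|w(z)|^2/2 .$$

The density of $A_sS(Y)+\Sigma_sZ$ is $q_s=g_s\gamma$, with $g_s(x)=\mathbb E\,g(A_sx+\Sigma_sZ)$. The conditional mean of the noise at the point $x$ is $-\Sigma_s\nabla\log q_s(x)$. It follows that the marginal field is $v_t=s'(t)\,b_{s(t)}$, where $b_s=-D_s^2\nabla\log g_s$. We write $\Phi_{s\to r}$ for the flow of $b$.

For fixed $x,s$, put $\tilde F=g(A_sx+\Sigma_sZ)$ and

$$m_0=\mathbb E\tilde F,\qquad m_1=\mathbb E[\tilde FZ],\qquad m_2=\mathbb E[\tilde F(ZZ^\top-I)].$$

Differentiating the Gaussian kernel gives

$$b_s=-D_s\Omega_s\frac{m_1}{m_0},\qquad\Xi_s:=D_s^{-1}(\nabla b_s)D_s=-\Omega_s\Big(\frac{m_2}{m_0}-\frac{m_1m_1^\top}{m_0^2}\Big)\Omega_s.\tag{7.6}$$

Since $|\log g(u)|\le L+1+|u|$, Jensen's inequality gives

$$|m_1|/m_0\le\log\big(\mathbb E[\tilde Fe^{|Z|}]/m_0\big)\le2|x|+C(d,L).$$

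So $v$ has linear growth. It extends smoothly to $t=0$, because $A_s$ decays exponentially as $s\to\infty$. Its flow is therefore global and transports the marginals.

Next we compare $\tilde F$ with $F=f(S^{-1}(A_sx+\Sigma_sZ))$. For $x\in B_{3N}$, (4.1) gives $|V(A_sx)|\le1$ and

$$|V(A_sx+\Sigma_sZ)-V(A_sx)|\le C\min(N^{-10},\sigma_s)(1+|Z|).$$

Consequently

$$\|e^{-V(A_sx)}\tilde F-F\|_{L^2}\le C\sqrt d\,\min(N^{-10},\sigma_s).\tag{7.7}$$

We have $|m_1|\le\|\tilde F\|_{L^2}$ and $\|m_2\|\le\sqrt2\|\tilde F\|_{L^2}$. Hence, for every $S$,

$$C^{-1}\le m_0\le C,\qquad|m_1|+\|m_2\|\le C\qquad(x\in B_{3N},\ s>0).\tag{7.8}$$

The randomness of $S$ enters only through the next lemma.

**Lemma 7.3.** With probability at least $1-e^{-N}$, for all $x\in B_{3N}$, $s\in(0,1]$ and $(i,i')\ne(d,d)$,

$$|\Xi_s(x)_{ii'}|\le\frac C{s\,\ell(s)^3}.$$

*Proof.* Let $h$ be one of the polynomials $Z_i$ or $Z_iZ_{i'}-\delta_{ii'}$ with $i<d$. Then $\mathbb Eh^2\le2$ and $\mathbb E[h\,|\,Z_d]=0$. Fix $j\ge0$, $x\in B_{3N}$ and $s\in[e^{-2j-2},e^{-2j}]$. We have

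$$N_j\le\ell(s)\le2N_j,\qquad e^{-j}/3\le\sigma_s\le2e^{-j},\qquad e^{-CN_j}\le\beta_s\le2e^{-j}N_j^{-20}.$$

The right side of (7.7) is at most $CN_j^{-9}$. By (7.6) and (7.8), it suffices to show $|\mathbb E_Z[hF]|\le CN_j^{-3}$ simultaneously for all these choices. Condition on the coefficients of $w$ at all levels other than $j$, and write $Z=(Z',Z_d)$.

*The mean.* Write $(e^{-s}z+\sigma_sZ_d)/\lambda_j=k+u$ with $k\in\mathbb Z$ and $u\in[0,1)$. Given $Z$, the only remaining randomness in $F$ is a shift of the first $d-1$ arguments of $f$. This shift is uniform on a cube of half-width $a_j\chi(u)$, where $a_j=e^{-j}N_j^{-12}$.

Let $\bar F(Z)$ be the average of $F$ over this shift. Comparing a uniform law with its translate gives

$$|\bar F(Z',Z_d)-\bar F(0,Z_d)|\le e^L\min\Big(1,\frac{\beta_s|Z'|_1}{a_j\chi(u)}\Big).$$

Since $\lambda_j\le\sigma_s$, the density of $u$ is at most $2$. Also $\int_0^1\min(1,a/\chi(u))^2\,du\le4a$ for $a\ge0$. Using $\mathbb E[h\bar F(0,Z_d)]=0$ and Cauchy–Schwarz, we obtain

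$$|\mathbb E_Z[h\bar F]|\le C(d\beta_s/a_j)^{1/2}\le CN_j^{-7/2}.$$

*The fluctuation.* Split $\mathbb E_Z[hF]$ according to the value of $k$, and let $E_k$ be the corresponding event for $Z_d$. The term $\mathbb E_Z[hF\mathbf 1_{E_k}]$ depends only on $\theta_{j,k}$. Its square is at most $e^{2L}\,\mathbb E[h^2\mathbf 1_{E_k}]\,\mathbb P(E_k)$. These bounds sum to at most $C\lambda_j/\sigma_s\le CN_j^{-9}$. By Hoeffding's inequality, $\mathbb E_Z[hF]$ deviates from $\mathbb E_Z[h\bar F]$ by more than $N_j^{-3}$ with probability at most $2e^{-cN_j^3}$.

*Uniformity.* Write $\mathbb E_Z[hF]$ as the integral of the bounded function $f\circ S^{-1}$ against a kernel. Derivatives in $(x,s)$ fall on the kernel. They are therefore bounded by $CN^2\beta_s^{-2}\le e^{CN_j}$ for every $S$. So it suffices to control a net of $e^{C(d+1)N_j}\le e^{CN_j^2}$ points $(x,s)$. A union bound over the net, over $h$ and over $j$ leaves a failure probability of at most

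$$\sum_{j\ge0}e^{CN_j^2-cN_j^3}\le e^{-N}.\qquad∎$$

*Proof of Theorem 4.1.* We work on the event of Lemma 7.3.

*Trajectories.* By (7.6) and (7.8), on $B_{3N}$,

$$|b_s|\le C\Big(\frac{\tau'(s)}{\sqrt{e^{2\tau(s)}-1}}+\frac1{\sqrt{e^{2s}-1}}\Big).$$

The right side has integral at most $C$ over $(0,\infty)$, and at most $C\sqrt s$ over $(0,s)$. Hence a trajectory $(x_r)$ that meets $B_{2N}$ has length at most $C\le N/4$ and stays in $B_{3N}$.

Let $P=I-e_de_d^\top$. Along such a trajectory, the matrix $T_r=D_r^{-1}\nabla\Phi_{s\to r}(x_s)D_s$ solves

$$\partial_rT_r=\Big(\Xi_r(x_r)-\frac{\kappa'(r)}{\kappa(r)}P\Big)T_r,\qquad T_s=I .$$

*Large noise.* Put $s_1=N^{-2}$. By (7.6) and (7.8),

$$\int_{s_1}^\infty\sup_{B_{3N}}\|\Xi_r\|\,dr\le C\int_{s_1}^\infty\|\Omega_r\|^2\,dr\le C\log\frac1{\beta_{s_1}\sigma_{s_1}}\le C\log N.\tag{7.9}$$

Since $\kappa\ge(2N)^{-20}$ on $[s_1,\infty)$, we get $\|\nabla\Phi_{s\to r}(x_s)\|\le N^C$ for $s,r\in[s_1,\infty]$.

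*Small noise.* Let $s,r\le s_1$. Since $\operatorname{tr}\Xi_r=\operatorname{div}b_r$, Lemma 7.3 gives

$$\Xi_r=(\operatorname{div}b_r)\,e_de_d^\top+\mathcal E_r,\qquad\int_0^{s_1}\|\mathcal E_r\|\,dr\le Cd\int_0^1\frac{dr}{r\,\ell(r)^3}\le\frac CN .$$

By Liouville's formula,

$$\exp\int_s^r\operatorname{div}b_u(x_u)\,du=\frac{g_s(x_s)\gamma(x_s)}{g_r(x_r)\gamma(x_r)}=:\zeta_r .$$

We have $\zeta_r\in[C^{-1},C]$. This follows from (7.8), together with $|x_r-x_s|\le C/N$ and $x_r,x_s\in B_{3N}$.

Put $U_r=P+\zeta_re_de_d^\top$. Then $\Theta_r=U_r^{-1}T_r$ solves

$$\partial_r\Theta_r=\Big(U_r^{-1}\mathcal E_rU_r-\frac{\kappa'(r)}{\kappa(r)}P\Big)\Theta_r .$$

The divergence has dropped out, and therefore

$$\|U_r^{-1}T_r-I\|\le\exp\Big(\frac CN+\Big|\log\frac{\kappa(r)}{\kappa(s)}\Big|\Big)-1.\tag{7.10}$$

It follows that $\|\nabla\Phi_{s\to r}(x_s)\|\le C\kappa(\min(s,r))^{-2}=C\ell(\min(s,r))^{40}$.

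Compose the two ranges and use $\ell(s_{\min})\le CN\log(1/\sigma_{\min})$. This bounds the Jacobian of every $\psi_{t\to t'}$ by $K$ on the convex set $B_{2N}$. ∎

*Proof of Example 4.2.* In (a), the origin is a fixed point. By (7.6) with $D_s=I$, the Jacobian of $b_s$ at the origin has eigenvalues $\mp1/(\pi(e^{2s}-1))$ in the directions $e_1\pm e_2$, and zero in the others. Now use $\int_{s_{\min}}^\infty(e^{2s}-1)^{-1}ds=\log(1/\sigma_{\min})$.

In (b), $f\circ S^{-1}=f$. At $x=0$, (7.6) and (7.7) give $(\nabla b_s)_{dd}=\big(\frac1{2\pi}+O(N^{-9})\big)/(e^{2s}-1)$. Integrate as before. ∎

*Proof of Proposition 3.2.* Take $N=\lceil C_1(d+\log(1/\varepsilon))\rceil$ with $C_1=C_1(L)$ large, and $s_{\min}=\varepsilon^2N^{-2}$. Fix $S$ in the event of Lemma 7.3. The map $T=S^{-1}\circ\Phi_{\infty\to s_{\min}}$ satisfies $\mathsf W_1(T_\#\gamma,\mathbb P^*)\le C\sqrt d\,\sigma_{\min}\le\varepsilon/2$. With $D=\operatorname{diag}(N^{-20},\dots,N^{-20},1)$, factor it as

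$$T=S^{-1}\circ D\circ\Psi\circ(D^{-1}\Phi_{\infty\to s_1}D)\circ D^{-1},\qquad\Psi=D^{-1}\Phi_{s_1\to s_{\min}}D .$$

We realize each factor, on the trajectories starting in $B_N$, by a globally Lipschitz field. Call the time integral of its Lipschitz constant its cost. For large $C_1$, the matrix $D^{-1}D_s$ is as close to $I$ as we wish, uniformly in $s\ge s_{\min}$.

The maps $D^{\pm1}$ are flows of linear fields of cost $20\log N$. The map $S^{-1}$ is the flow of $(-w(z),0)$, of cost at most $1$. For the large-noise factor, precompose the conjugated field with the projection onto the convex set $D^{-1}B_{2N}$. By (7.9), the cost is at most $C\log N$.

By (7.10), on $D^{-1}B_{2N}$ the matrix $\nabla\Psi$ has norm at most $C$ and symmetric part at least $C^{-1}I$. So $\Psi_u=(1-u)\,\mathrm{id}+u\Psi$ has a $C$-Lipschitz inverse on the image of this set, for all $u\in[0,1]$. That image contains $D^{-1}B_{3N/2}$, by Brouwer's theorem and the displacement bound $N/4$. Use the field $(\Psi-\mathrm{id})\circ\Psi_u^{-1}$, precomposed with the projection onto $D^{-1}B_{3N/2}$. Its cost is at most $C$.

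Concatenate the five fields. Their Lipschitz bounds do not depend on $f$, and the total cost is at most $C\log N$. The resulting map $\tilde T$ is $N^C$-Lipschitz and equals $T$ on $B_N$. By Cauchy–Schwarz,

$$\mathbb E|\tilde T(Z)-T(Z)|\le N^C\gamma(B_N^c)^{1/2}\le\varepsilon/2.\qquad∎$$

### 7.3 Proofs of Section 5

Constants now depend on $d,L,B$. Fix $S$ in the event of Theorem 4.1. Let $p_t$ and $v_t$ be the marginal density and field for $\mathbb P^*$. Let $p^n_t$ and $v^n_t$ be those for the empirical measure. We write $\|u\|_n^2=\int_0^1\!\int|u_t|^2p_t^n\,dx\,dt$. The next two lemmas are proved in the appendix.

**Lemma 7.4.** We have $\mathbb E\|v^n-v\|_n^2\le N^C\sigma_{\min}^{2-d}/n$ and $\mathsf W_1(p_1,S_\#\mathbb P^*)\le C\sigma_{\min}^{1+\alpha}$.

**Lemma 7.5.** There is $\tilde v\in\mathcal M$, independent of the sample, with at most $C$ layers and $n^C$ nonzero weights, such that $\mathbb E\|\tilde v-v\|_n^2\le1/n$.

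*Proof of Theorem 5.1.* As observed in [15], the empirical loss equals $\|\cdot-v^n\|_n^2$ up to an additive constant. Hence

$$\|\hat v-v^n\|_n\le\|\tilde v-v\|_n+\|v-v^n\|_n+n^{-1/2}.\tag{7.11}$$

Let $x_t$ be the trajectory of $v^n$ started at $Z$. Given the sample, $x_t\sim p_t^n$. Let $E$ be the event that it reaches $\partial B_N$. Following the function $(|x_t|-N/2)_+$ along the trajectory gives

$$\frac N2\,\mathbb P(E)\le\mathbb E(|Z|-N/2)_++\int_0^1\mathbb E\big[|v_t^n(x_t)|\,\mathbf 1\{|x_t|>N/2\}\big]\,dt\le Ce^{-cN^2}.$$

For the last step, use Jensen's inequality and average over the sample. This bounds the integrand by $\mathbb E[|\dot X_t|\mathbf 1\{|X_t|>N/2\}]$, where $X_t$ is (4.2) with $Y\sim\mathbb P^*$. These variables have uniform Gaussian tails, and $\int_0^1\|\dot X_t\|_{L^2}\,dt\le C$ because the entries of $A_s$ and $\Sigma_s$ are monotone.

Outside $E$, apply Lemma 2.2 to the curve $(x_t)$, once with $\hat v$ and once with $v$:

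$$|\hat\psi_{0\to1}(Z)-\psi_{0\to1}(Z)|\le2K\int_0^1\big(|\hat v_t-v^n_t|+|v_t-v_t^n|\big)(x_t)\,dt .$$

The map $\Pi S^{-1}$ is $2$-Lipschitz and bounded by $N$. Also $\psi_{0\to1}(Z)\sim p_1$ and $\mathsf W_1(\Pi_\#\mathbb P^*,\mathbb P^*)\le Ce^{-cN^2}$. Thus (7.11) and the two lemmas give

$$\mathbb E\,\mathsf W_1(\mathbb P^*,\hat{\mathbb P})\le N^C\big(\sigma_{\min}^{1-d/2}n^{-1/2}+\sigma_{\min}^{1+\alpha}\big).$$

Both terms in the bracket equal $n^{-(1+\alpha)/(2\alpha+d)}$. The argument applies to every subclass of $\mathcal M$ that contains $\tilde v$. ∎

## A Additional proofs and helper results

*Proof of Lemma 2.2.* The continuous curve $y_t=\tilde\psi_{t\to1}(x_t)$ joins $\tilde\psi_{0\to1}(x_0)$ to $x_1$. For small $h>0$, the flow property gives

$$|y_{t+h}-y_t|\le K|x_{t+h}-\tilde\psi_{t\to t+h}(x_t)|=Kh\,|\dot x_t-\tilde v_t(x_t)|+o(h).$$

Integrate this bound on the upper right derivative. ∎

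*Proof of Lemma 7.4. Variance.* Let $q^n_s$ and $b_s^n$ be the empirical counterparts of $q_s$ and $b_s$. Both densities solve $\partial_sq=\operatorname{div}(D_s^2(\nabla q+xq))$. The entropy dissipation identity and $\|D_s\|\le1$ give

$$-\partial_s\mathrm{KL}(q_s^n\|q_s)=\int\big|D_s\nabla\log(q^n_s/q_s)\big|^2q^n_s\ge\int|b_s^n-b_s|^2q_s^n .$$

Put $k(s)=\mathbb E\,\mathrm{KL}(q^n_s\|q_s)$. Since $|s'(t)|=\omega s(1+s)$, integration by parts yields

$$\mathbb E\|v^n-v\|_n^2\le\omega s_{\min}(1+s_{\min})k(s_{\min})+\omega\int_{s_{\min}}^\infty(1+2s)k(s)\,ds.\tag{A.1}$$

Let $X=A_sS(Y_1)+\Sigma_sZ$, so that $X\sim q_s$ and $k(s)=\mathbb E\log(q^n_s(X)/q_s(X))$. Jensen's inequality in $Y_2,\dots,Y_n$ gives

$$k(s)\le\mathbb E\log\Big(1+\frac1{n\det\Sigma_s\;q_s(X)}\Big).$$

The event $X\in B_N$ contributes at most $\operatorname{vol}(B_N)/(n\det\Sigma_s)\le N^C\sigma_s^{-d}/n$. On its complement, $q_s(x)\ge ce^{-|x|^2}$ bounds the logarithm by $C(\log n+|X|^2)$, and the contribution is at most $1/n$. Hence $k(s)\le N^C\sigma_s^{-d}/n$.

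Convexity of relative entropy also gives $k(s)\le C/(e^{2\tau(s)}-1)$. So the range $s>N^{42}$ contributes at most $1/n$ to (A.1). On the remaining range, use the first bound on $k$ and $\omega\le CN$. This proves the first claim.

*Bias.* The density $q=p^*\circ S^{-1}$ satisfies (5.1) with a larger constant. Indeed, mollify $p^*$ at scale $|h|$ to obtain $\bar p$ with $\|p^*-\bar p\|_{L^1}\le C|h|^\alpha$ and $\|\nabla\bar p\|_{L^1}\le C|h|^{\alpha-1}$. Composition with $S^{-1}$ at most doubles these norms.

Since $\|I-A_{s_{\min}}\|\le\sigma_{\min}^2$, replacing $A_{s_{\min}}$ by $I$ costs $C\sigma_{\min}^2$ in $\mathsf W_1$. Let $h=\Sigma_{s_{\min}}Z$ and let $\phi$ be smooth and $1$-Lipschitz. As $\mathbb Eh=0$,

$$\mathbb E\int\big(\phi(x+h)-\phi(x)\big)q(x)\,dx=\mathbb E\int_0^1\!\!\int h\cdot\nabla\phi(x)\big(q(x-uh)-q(x)\big)\,dx\,du\le C\,\mathbb E|h|^{1+\alpha}.$$

Kantorovich duality gives the second claim. ∎

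*Proof of Lemma 7.5.* On $[0,1]\times B_{3N}$, the field $v$ and its derivatives of order at most two are bounded by $n^C$. To see this, use (7.6) and $m_0\ge C^{-1}$. Each derivative in $x$ or $s$ costs a power of $N/\beta_{s_{\min}}\le n^C$. The powers of $s$ coming from $s(t)$ are absorbed by $\|A_s\|\le\exp(-s(2N)^{-40}/4)$, valid for $s\ge1$.

Take the standard Kuhn triangulation of $[0,1]\times\mathbb R^d$ with mesh $\delta=n^{-C'}$, where $C'$ is a large integer. Let $\tilde v$ be the piecewise affine field that equals $v$ at the nodes in $[0,1]\times B_{3N}$ and vanishes at all other nodes. Each nodal basis function is the positive part of a minimum of boundedly many affine functions. So $\tilde v$ is a ReLU network of bounded depth with $O((N/\delta)^{d+1})$ nonzero weights [12].

On $B_{2N}$, both the supremum and the spatial Lipschitz constant of $\tilde v-v$ are at most $n^C\delta$, with $C$ independent of $C'$. Elsewhere $|\tilde v-v|\le n^C(1+|x|)$. Since $\mathbb Ep_t^n=p_t$,

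$$\mathbb E\|\tilde v-v\|_n^2\le n^C(\delta^2+e^{-cN^2})\le1/n .$$

It remains to check that $\tilde v\in\mathcal M$. Let $x\in B_N$ and $\tilde x_r=\tilde\psi_{t\to r}(x)$. While $\tilde x_r\in B_{2N}$, the curve $r\mapsto\psi_{r\to t}(\tilde x_r)$ has speed at most $Kn^C\delta$ by Theorem 4.1. Hence $|\tilde x_r-\psi_{t\to r}(x)|\le K^2n^C\delta$, and $\tilde x_r$ never leaves $B_{3N/2}$.

Near $\tilde x_r$, the Jacobian of $\tilde v_r$ therefore differs from $\nabla v_r(\psi_{t\to r}(x))$ by at most $n^C\delta$ almost everywhere. The linear equation with the latter coefficient has all its propagators bounded by $K$. Variation of constants and Grönwall's lemma bound the local Lipschitz constant of $\tilde\psi_{t\to1}$ at $x$ by $K\exp(Kn^C\delta)\le2K$. Since $B_N$ is convex, $\tilde v\in\mathcal M$. ∎
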